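# Kernel Decision Rules under Nonlinear Dynamics: History versus State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex multistage stochastic optimization from historical sample paths, when the uncertainty follows unknown nonlinear dynamics that the decisions do not affect. Costs and dynamics are Lipschitz, the innovations are additive, independent and strongly log-concave, and the benchmark is the best bounded nonanticipative rule. For fixed horizon, accuracy and regularity constants, we prove that functional stochastic gradient descent with Gaussian kernels on the whole history needs a number of sample paths that is polynomial in the dimension. In general, our bound on the exponent is a tower whose height grows with the horizon. When demand is a Lipschitz function of a well-conditioned linear covariate process plus noise, the sample size is polynomial in the horizon too, with an exponent polynomial in the inverse accuracy per stage. The history is essential. On a family of Markov chains covered by these results, the optimal rule is a Lipschitz function of the current state, yet every fixed continuous normalized kernel on the state needs exponentially large norm, on some member of the family, to come within a constant of the optimum.

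## 1 Introduction

Inventory replenishment, energy dispatch and many other planning tasks require a sequence of decisions, each made before the next part of the uncertainty is revealed. The law of the uncertainty is rarely known. The planner has historical sample paths, often with many covariates per stage and with nonlinear relations among them. For example, demand reacts nonlinearly to the weather, and prices react nonlinearly to demand.

Bertsimas and Villalobos Carballo [1] proposed to represent each decision as an element of a reproducing kernel Hilbert space (RKHS) over the entire history, and to train these rules by functional stochastic gradient descent (FSGD). They give an asymptotic optimality result, and they observe in experiments that performance does not deteriorate with the dimension. Their theory does not explain this observation. The error of FSGD is dimension-free only relative to rules of a given Hilbert norm, and universality of the kernel gives no bound on the norm of a near-optimal rule.

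In this paper we bound that norm for nonparametric, nonlinear dynamics. The answer turns on a choice in [1] that looks wasteful: the kernel sees the whole history even when the process is Markov. Under the assumptions of Section 4, at fixed horizon and accuracy, rules on the history need only polynomial norm. Rules on the current state can need exponential norm, although the state is a sufficient statistic.

### 1.1 Related Literature

RKHS decision rules were studied by Bertsimas and Koduri [2], and FSGD goes back to Kivinen, Smola and Williamson [3]. Guarantees against unrestricted rules are known for methods that estimate transition laws by local averaging or quantization [4–7]. Their assumptions differ from ours, and their sample sizes have the dimension in the exponent. This remains so in Park and Hanasusanto [7], whose bound for Markov processes is polynomial in the horizon. Zhang and Jaillet [8] avoid explicit dependence on the dimension, but they need an oracle for conditional samples, which a fixed data set does not provide.

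Our main tool is an approximation theorem. Under a Gaussian measure, Lipschitz functions are approximated by polynomials whose degree does not depend on the dimension. Bizeul and Klartag [9] develop the consequences for regression, and show that the exponent of the dimension must grow as the error decreases. The extension to strongly log-concave measures, announced by the same authors, appears in [10]. Its heat-flow proof builds on [11] and is described in [12]. Chandrasekaran, Gaitonde, Moitra and Vasilyan [13] treat graphical models through localization schemes.

The law of a nonlinear process is generally not log-concave. The laws we cover can even have marginals for which dimension-free approximation fails.

We borrow several ideas. Lemma 3 extends the heat-flow argument above, which is its case $J=0$. It uses the tilted measures of Eldan's stochastic localization [14], and it absorbs a first-order term as in Poon's parabolic frequency estimate [15]. Iterating the Poincaré inequality on centered polynomials is a known device [16, 17], and Schramm and Wein [18] use cumulants to bound correlations with polynomials. Our lower bound uses the absence of short dependencies among random parities, familiar from [19, 20], and a standard Fourier averaging argument.

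### 1.2 Contributions

1. We prove a finite-sample guarantee for FSGD against all bounded nonanticipative rules, for convex Lipschitz costs and Lipschitz dynamics with independent, additive, strongly log-concave innovations (Theorem 1). For fixed horizon, accuracy and constants, the sample size and running time are polynomial in the dimension. We know of no earlier such bound for nonparametric nonlinear dynamics. The exponent is a tower in the number of nonlinear layers, so in general this result is qualitative.

2. With two layers, which covers nonlinear regression of demand on a well-conditioned linear covariate process, the exponent is polynomial in the inverse normalized accuracy and independent of the horizon.

3. We prove a dimension-free polynomial approximation theorem for triangular Lipschitz transformations, with a bounded number of layers, of independent strongly log-concave vectors (Theorem 2).

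4. We prove an exponential separation between Gaussian kernels on the history and every fixed continuous normalized kernel on the state (Theorem 3). The example also shows that a logarithmic Sobolev inequality does not imply dimension-free polynomial approximation.

Section 2 describes the problem and Section 3 the algorithm. Section 4 states the convergence theorems, and Section 5 treats complexity and the lower bound. The proofs are in the appendices.

## 2 Problem Setting

A sample path is $z=(z_0,\dots,z_T)\in\mathbb R^n$, where $z_0$ holds the initial covariates and $n$ is the total dimension over all stages. At stage $t=1,\dots,T$ we observe $z_{0:t-1}$ and choose $u_t\in\mathbb R^{r_t}$. Put $r=\sum_t r_t$. A decision rule is a measurable map
$$u(z)=\big(u_1(z_0),u_2(z_{0:1}),\dots,u_T(z_{0:T-1})\big).$$
Its expected cost is $E(u)=\mathbb E\,c(u(z),z)$. For $L\ge1$, the benchmark is
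$$E^*_L=\inf\{E(u):\ |u(z)|\le L\sqrt r\ \text{ for all } z\}.$$
It includes every rule whose scalar decisions lie in $[-L,L]$, with no continuity requirement. Constraints may enter $c$ through convex Lipschitz penalties, but we make no claim of exact feasibility.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|W\|=(\mathbb E|W|^2)^{1/2}$ for a random one. The letter $\xi$ denotes an independent standard Gaussian vector.

A random vector is *strongly log-concave* if it has a density $e^{-V}$ with $V(x)-|x|^2/2$ convex, the value $+\infty$ being allowed. Examples are Gaussian vectors with covariance at most $I$ and their truncations to convex sets.

## 3 Multistage Optimization with Kernels on the History

Let $\mathcal H_t$ be the RKHS of the kernel
$$K_t(z_{0:t-1},z'_{0:t-1})=\exp\!\big(-|z_{0:t-1}-z'_{0:t-1}|^2/(2b^2)\big),$$
and let $\mathcal H=\prod_t\mathcal H_t^{r_t}$. We analyze the FSGD update of [1] without regularization or pruning, and we average the iterates.

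**Algorithm 1.** The input consists of independent sample paths $z^1,\dots,z^N$, a bandwidth $b$ and a step size $\eta$.

1. Set $u^1=0$.
2. For $i=1,\dots,N$, take a subgradient $s^i\in\partial_uc(u^i(z^i),z^i)$ and set
$$u_t^{i+1}=u_t^i-\eta\,s^i_t\,K_t(z^i_{0:t-1},\cdot),\qquad t=1,\dots,T.$$
3. Return $\hat u=\frac1N\sum_{i=1}^Nu^i$.

The algorithm never estimates the dynamics.

## 4 Convergence Analysis

We make three assumptions.

**Assumption 1.** The cost is convex in $u\in\mathbb R^r$, and
$$|c(u,z)-c(u',z')|\le C\big(|u-u'|+|z-z'|\big).$$

**Assumption 2.** There are independent strongly log-concave innovations $g_0,\dots,g_T$ such that $z$ is an $L$-Lipschitz function of $g=(g_0,\dots,g_T)$. Moreover, $|\mathbb Ez|\le L\sqrt n$.

**Assumption 3.** For each $t\le T-1$, the coordinates of $g_{0:t}$ split into $D$ independent, possibly empty, *layers* $\gamma_1,\dots,\gamma_D$ such that $z_{0:t}=My$ and
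$$y_l=\gamma_l+h_l(\gamma_1,\dots,\gamma_{l-1}),\qquad l=1,\dots,D.\tag{1}$$
Here $h_1$ is constant, each $h_l$ is $L$-Lipschitz, and $M$ is a matrix whose inverse has operator norm at most $L$.

The maps, the matrices and the laws of the innovations are all unknown. Two models satisfy Assumptions 2 and 3 whenever the bound on the mean holds.

*Nonlinear autoregression.* Let $z_t=f_t(z_{0:t-1})+g_t$, with $f_0$ constant and every $f_t$ being $\ell$-Lipschitz. Each stage is a layer, so $D=T$, and any $L\ge(2+\ell)^T$ works. This includes Markov chains.

*Regression on covariates.* Let $z_t=(x_t,w_t)$, where the covariate and demand paths are
$$x=Ag',\qquad w=f(x)+Bg''.$$
All $g'_t$ and $g''_t$ are independent and strongly log-concave. The matrices $A$ and $B$ are block lower triangular, and they and their inverses have norm at most $\ell$. The map $f$ is nonanticipative and $\ell$-Lipschitz. Then $D=2$ and $L=O(\ell^3)$, for every horizon.

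Define $\mathrm{Tow}_1(x)=\mathrm{Tow}_2(x)=x$ and $\mathrm{Tow}_{D+1}(x)=\exp(\mathrm{Tow}_D(x))$ for $D\ge2$. The symbol $c_0$ denotes an absolute constant, which may differ between statements.

**Theorem 1.** *Let $\varepsilon\in(0,1]$. There is an integer*
$$\kappa=\kappa(D,L,\varepsilon)\le \mathrm{Tow}_D\big((2DL/\varepsilon)^{c_0}\big)$$
*such that, under Assumptions 1–3, Algorithm 1 with $b^2=\kappa n$, $\eta=\varepsilon\sqrt r/(5C)$ and $N\ge(2n)^\kappa$ satisfies*
$$\mathbb E\,[E(\hat u)]\le E^*_L+\varepsilon\,C\sqrt r .$$

*Proof.* See Appendix C.

To interpret the error, suppose each stage has a bounded number of decisions, and the cost is a sum of $O(1)$-Lipschitz stage costs that each involve a bounded window of stages. Then $C\sqrt r=O(T)$, so $\varepsilon$ is the error per stage, whatever the dimension of the data. In the regression model, $(2n)^{\mathrm{poly}(L/\varepsilon)}$ sample paths suffice.

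Theorem 1 rests on the following result, in which no quantity depends on the dimensions of the layers.

**Theorem 2.** *Let $\gamma=(\gamma_1,\dots,\gamma_D)$ have independent strongly log-concave layers. Let $y$ be given by (1), with $h_1$ constant and every $h_l$ being $L$-Lipschitz. For $\sigma,\varepsilon\in(0,1]$ there is an integer*
$$k=k(D,L,\sigma,\varepsilon)\le\mathrm{Tow}_D\big((2DL/(\sigma\varepsilon))^{c_0}\big)$$
*with the following property. For every measurable real function $G$ with $\|G(\gamma+\sigma\xi)\|\le1$, some polynomial $p$ of degree at most $k$ satisfies*
$$\big\|\mathbb E[G(\gamma+\sigma\xi)\mid\gamma]-p(y)\big\|\le\varepsilon,\qquad \|\nabla^jp(y)\|\le2k^j\quad(j\ge0).$$

**Corollary 1.** *For $y$ as in Theorem 2, every $1$-Lipschitz function of $y$ is within $\varepsilon$ in $L^2$ of a polynomial in $y$ of degree at most $\mathrm{Tow}_D((2DL/\varepsilon)^{c_0})$.*

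*Proofs.* See Appendix C.

Approximation by polynomials in the innovations $\gamma$ is known [10], but the innovations are not observed. Substituting a polynomial approximation of $h_l$ into $\gamma_l=y_l-h_l$ does not settle the matter, because small errors in many coordinates form a large error vector.

We instead condition on a slightly noisy copy of the earlier layers. Under this conditioning, $y_l-\gamma_l$ has a small Lipschitz constant, so polynomials in $\gamma_l$ can be exchanged for polynomials in $y_l$ (Lemma 2). Their coefficients are then uncontrolled functions of the noisy copy. The main step, Lemma 3, turns such coefficients into polynomials with exponentially small error.

## 5 Complexity Analysis

**Rules on the history.** Algorithm 1 stores $O(N(n+r))$ numbers. All $T$ kernel values for a pair of paths come from one running sum, so the algorithm uses $O(N^2(n+r))$ operations and $N$ subgradient evaluations. For fixed $D$, $L$ and $\varepsilon$, space and time are polynomial in $n$ and $r$.

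**Rules on the state.** For a Markov chain it is natural to shorten the input of the kernel to the current state. This can destroy the guarantee.

**Theorem 3.** *There are absolute constants $L$ and $\alpha>0$ such that the following holds for all large $m$, with $d=1000m$ and $n=m+d+1$. There is a family of Markov chains, indexed by $\omega\in\{\pm1\}^d$,*
$$z_0=g_0\in\mathbb R^m,\qquad z_1=f_1^\omega(z_0)+g_1\in\mathbb R^d,\qquad z_2=f_2^\omega(z_1)+g_2\in\mathbb R,$$
*which have standard Gaussian innovations and satisfy Assumptions 2 and 3 with $D=2$. For the newsvendor cost $|u_2-z_2|$:*

*(a) The optimal cost is less than $0.8$. It is attained by a $3$-Lipschitz function of $z_1$ with values in $[-3,3]$.*

*(b) Every polynomial in $z_1$ of degree at most $\alpha n$ has cost at least $2.4$.*

*(c) For every continuous kernel $K$ on $\mathbb R^d$ with $K(x,x)\le1$, there is an $\omega$ for which every rule $u_2(z_1)$ of RKHS norm at most $e^{\alpha n}$ has cost at least $2$. For a Gaussian kernel of any bandwidth, this holds for every $\omega$.*

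*Proof.* See Appendix D.

In this example, the norm of an FSGD iterate is at most the sum of the step sizes. With bounded steps, FSGD on the state therefore needs $e^{\Omega(n)}$ sample paths to bring the cost below $2$. By Theorem 1, FSGD on the history brings it below $0.8+\varepsilon$ with $n^{\mathrm{poly}(1/\varepsilon)}$ paths.

The state $z_1$ is an $L$-Lipschitz image of a standard Gaussian vector, so it satisfies a dimension-free logarithmic Sobolev inequality. By (a) and (b), one of its $3$-Lipschitz functions is at $L^1$ distance more than $1.6$ from all polynomials of degree at most $\alpha n$. Hence that inequality cannot replace the triangular structure in Corollary 1, and the conclusion of the corollary does not pass to marginals.

## 6 Conclusion

For convex Lipschitz costs and Lipschitz dynamics with a bounded number of layers of strongly log-concave innovations, kernel rules on the history reach any fixed normalized accuracy with polynomially many sample paths. Kernel rules on a sufficient state can need exponential norm.

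Our bound on the exponent is polynomial only for one or two layers, and each further layer costs an exponential. We do not know whether this loss is necessary, or whether contractive dynamics admit an exponent independent of the horizon.

## References

1. D. Bertsimas, K. Villalobos Carballo. Multistage stochastic optimization via kernels. arXiv:2303.06515, 2023.
2. D. Bertsimas, N. Koduri. Data-driven optimization: a reproducing kernel Hilbert space approach. *Oper. Res.*, 2022.
3. J. Kivinen, A. Smola, R. Williamson. Online learning with kernels. *IEEE Trans. Signal Process.*, 2004.
4. G. Pflug, A. Pichler. From empirical observations to tree models for stochastic optimization: convergence properties. *SIAM J. Optim.*, 2016.
5. D. Bertsimas, C. McCord. From predictions to prescriptions in multistage optimization problems. arXiv:1904.11637, 2019.
6. J. Backhoff, D. Bartl, M. Beiglböck, J. Wiesel. Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.*, 2022.
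7. H. Park, G. Hanasusanto. Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. Preprint, 2024.
8. J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
9. P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
10. *Gaussian-rate polynomial approximation for strongly log-concave measures.* arXiv:2612.44755.
11. B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 2023.
12. *Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425.
13. G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
14. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
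15. C.-C. Poon. Unique continuation for parabolic equations. *Comm. Partial Differential Equations*, 1996.
16. R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.
17. A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
18. T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
19. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.
20. G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.
21. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

## Appendix A. Log-Concavity and Appell Polynomials Overview

We use four standard facts; see [21] for the first two.

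**(F1) Brascamp–Lieb inequality.** Suppose $\Gamma$ has density $e^{-V}$, with $V(x)-x^\top Hx/2$ convex and $H\succ0$. Then $\operatorname{Var}f(\Gamma)\le\mathbb E[\nabla f^\top H^{-1}\nabla f]$ for locally Lipschitz $f$.

**(F2) Concentration.** If $H=I/\sigma^2$ and $f$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2\sigma^2\Lambda^2/2}$ for all real $s$.

**(F3) Conditioning.** If $\Gamma$ is strongly log-concave, then its conditional law given $\Gamma+\sigma\xi$ satisfies the hypothesis of (F1) with $H=(1+\sigma^{-2})I$. This follows from Bayes' rule.

**(F4) Derivatives of polynomials.** Suppose $Y$ is obtained from a random vector by adding independent Gaussian noise of variance at least $\tau^2$ to each coordinate. Then every polynomial $P$ of degree at most $k$ satisfies
$$\|\nabla^jP(Y)\|\le(\sqrt k/\tau)^j\,\|P(Y)\|.$$
For $j=1$, condition on the original vector and expand in Hermite polynomials; then iterate. The coefficients of $P$ may be random, provided they and the original vector are jointly independent of the noise.

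For a random vector $Y$ with finite exponential moments, the *Appell polynomials* $A^Y_j$ are defined by
$$\frac{e^{\zeta\cdot x}}{\mathbb Ee^{\zeta\cdot Y}}=\sum_{j\ge0}\langle A^Y_j(x),\zeta^{\otimes j}\rangle .$$
The polynomial $A_j^Y$ has degree $j$ and takes values in the symmetric $j$-tensors. We have $A_0^Y=1$ and $\mathbb EA_j^Y(Y)=0$ for $j\ge1$. For a symmetric tensor $a$ and a polynomial $P$,
$$\partial_i\langle a,A^Y_j\rangle=\langle a(e_i,\cdot),A^Y_{j-1}\rangle,\qquad P(x)=\sum_j\langle\mathbb E\nabla^jP(Y),A^Y_j(x)\rangle.\tag{2}$$
These identities follow by comparing coefficients in $\zeta$. For the second, substitute $e^{\zeta\cdot x}$ for $P$.

## Appendix B. Lemmas

**Lemma 1.** *If $Y$ is a $\Lambda$-Lipschitz function of a strongly log-concave vector, then $\|\langle a,A_j^Y(Y)\rangle\|\le\Lambda^j|a|$ for every symmetric $j$-tensor $a$.*

*Proof.* For $j\ge1$ the variable has mean zero. By (F1) and (2), its second moment is at most $\Lambda^2\sum_i\|\langle a(e_i,\cdot),A^Y_{j-1}(Y)\rangle\|^2$. The claim follows by induction. ∎

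**Lemma 2.** *Let $P$ be a polynomial of degree at most $k$.*

*(a) Let $Y,Y'$ be $\Lambda$-Lipschitz functions of a strongly log-concave vector, and suppose $Y-Y'$ is $\nu$-Lipschitz. Then some polynomial $P'$ of degree at most $k$ satisfies*
$$\|P(Y)-P'(Y')\|\le\nu\sum_{j=1}^kj\Lambda^{j-1}\|\nabla^jP(Y)\|.$$

*(b) Suppose in addition that $e=Y'-Y$ is independent of $Y$. Then some polynomial $P'$ of degree at most $k$ satisfies*
$$\|P(Y)-P'(Y')\|\le\sum_{j=1}^k\nu^j\|\nabla^jP(Y)\|.$$

*Proof.* (a) We claim that
$$\|\langle a,A_j^Y(Y)-A_j^{Y'}(Y')\rangle\|\le j\nu\Lambda^{j-1}|a|.$$
The variable on the left has mean zero. Its gradient is $(\partial Y)^\top v-(\partial Y')^\top v'$, where $\partial Y$ is the Jacobian, $v_i=\langle a(e_i,\cdot),A^Y_{j-1}(Y)\rangle$, and $v'$ is defined likewise. By (F1), its norm is at most $\Lambda\|v-v'\|+\nu\|v'\|$. Induction and Lemma 1 prove the claim. Now take $P'=\sum_j\langle\mathbb E\nabla^jP(Y),A_j^{Y'}\rangle$ and use (2).

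(b) Take $P'=(\mathbb E\exp(e\cdot\nabla))^{-1}P$, where the operator is a power series in $\nabla$ that terminates on polynomials. The generating function gives
$$P'(Y+e)=\sum_j\langle\nabla^jP(Y),A^e_j(e)\rangle.$$
The term $j=0$ is $P(Y)$. Apply Lemma 1, conditionally on $Y$, to the other terms. ∎

**Lemma 3.** *Let $\Gamma$ be strongly log-concave. Let $X$ be a linear function of $\Gamma$ of operator norm at most $1$, and let $Y$ be a $\Lambda$-Lipschitz function of $\Gamma$, with $\Lambda\ge1$. For $\lambda_1\ge1$, put $\tilde X=X+\xi/\sqrt{\lambda_1}$.*

*Let $G(\tilde X;\cdot)$ be a polynomial of degree at most $J$ whose coefficients are measurable functions of $\tilde X$. Suppose that $\|\nabla^jG(\tilde X;Y)\|\le\mu^j$ for $0\le j\le J$, where $\mu\ge1$ and the derivatives act on the second argument. Then for every integer $k\ge0$ there is a polynomial $P$ of degree at most $k+J$ such that*
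$$\big\|\mathbb E[G(\tilde X;Y)\mid\Gamma]-P(X,Y)\big\|\le3\,(3\Lambda\mu\lambda_1)^J\,e^{-k/(88\lambda_1)}.$$

*Proof.* **Step 1: duality.** Let $\mathcal V\subset L^2(\Gamma)$ be the finite-dimensional space of polynomials in $(X,Y)$ of degree at most $k+J$. It suffices to bound $\mathbb E[\varphi G]$ for $\varphi=\varphi(\Gamma)\perp\mathcal V$ with $\|\varphi\|=1$. Bounded functions minus their projections on $\mathcal V$ are dense in $\mathcal V^\perp$, so we may assume that $\varphi$ grows at most polynomially.

For $\lambda\ge0$, let $\mathbb E_{\lambda,\theta}$ be expectation under the law of $\Gamma$ reweighted by $\exp(\theta\cdot X-\lambda|X|^2/2)$. For $\lambda>0$ this is the conditional law given $\Theta_\lambda=\theta$, where
$$\Theta_\lambda=\lambda X+\sqrt\lambda\,\xi .$$
The reweighted law is strongly log-concave. Put $m=\mathbb E_{\lambda,\theta}X$. If $X=B\Gamma$, then (F1) with $H=I+\lambda B^\top B$ gives
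$$\nabla_\theta m=\operatorname{Cov}_{\lambda,\theta}(X)\preceq I/(1+\lambda).\tag{3}$$

Let $A_j$ be the Appell polynomials of $Y$ under the reweighted law. Define
$$F_j(\lambda,\theta)=\mathbb E_{\lambda,\theta}[\varphi A_j(Y)],\qquad \beta=\frac1{\sqrt{\log(1+2\lambda_1)}}<1,\qquad\rho=\frac\beta{2\Lambda}.$$
Collect these tensors in the vector $F=(\rho^jF_j)_{j\le J}$, and put $a(\lambda)=\mathbb E|F(\lambda,\Theta_\lambda)|^2$. Lemma 1 gives $|F_j|^2\le\Lambda^{2j}\mathbb E_{\lambda,\theta}\varphi^2$, and hence $a\le4/3$.

Expand $G$ by (2), conditionally on $\Theta_{\lambda_1}=\lambda_1\tilde X$. The Cauchy–Schwarz inequality gives
$$|\mathbb E[\varphi G]|=\Big|\mathbb E\sum_{j\le J}\big\langle\mathbb E[\nabla^jG\mid\tilde X],F_j\big\rangle\Big|\le\frac2{\sqrt3}\Big(\frac\mu\rho\Big)^J\sqrt{a(\lambda_1)}.\tag{4}$$

The mean of $\Gamma$ under the reweighted law is Lipschitz in $\theta$, and its centered moments are bounded by (F2). Thus $F$ is smooth for $\lambda\ge0$, and all its derivatives grow at most polynomially in $\theta$, locally uniformly in $\lambda$. This justifies the differentiations and integrations by parts below.

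**Step 2: an equation for $F$.** Put
$$U(\lambda,\theta,\zeta)=\mathbb E\big[\varphi\, e^{\theta\cdot X-\lambda|X|^2/2+\zeta\cdot Y}\big],$$
and let $Z$ be the same expression without $\varphi$. Then $U/Z=\sum_j\langle F_j,\zeta^{\otimes j}\rangle$.

Since $\varphi\perp\mathcal V$, the Taylor coefficients of $U$ of order $i$ in $\lambda$, $i'$ in $\theta$ and $j$ in $\zeta$ vanish when $2i+i'\le k$ and $j\le J$. The same then holds for $U/Z$. As $\Theta_\lambda=O(\sqrt\lambda)$ in every $L^p$, Taylor's formula gives
$$a(\lambda)=O(\lambda^{k+1})\qquad(\lambda\to0).\tag{5}$$
The constant in (5) may depend on the dimension; only the exponent will be used.

In the rest of the proof, $\nabla$ and $\Delta$ act on $\theta$. Both $U$ and $Z$ are annihilated by $\partial_\lambda+\Delta/2$. Therefore
$$\Big(\partial_\lambda+\tfrac12\Delta+\nabla\log Z\cdot\nabla\Big)\frac UZ=0,\qquad\nabla\log Z=m+\sum_{i\ge1}\mathbb E_{\lambda,\theta}\big[X\langle A_i(Y),\zeta^{\otimes i}\rangle\big].$$
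Comparing coefficients in $\zeta$ gives
$$\big(\partial_\lambda+\tfrac12\Delta+m\cdot\nabla\big)F_j=-\sum_{i=1}^j\operatorname{Sym}\sum_{s}\mathbb E_{\lambda,\theta}[X_sA_i(Y)]\otimes\partial_{\theta_s}F_{j-i}.$$

For $i\ge1$ the tensor $A_i(Y)$ is centered. By Lemma 1 and (3), the map $v\mapsto\mathbb E_{\lambda,\theta}[(v\cdot X)A_i(Y)]$ therefore has operator norm at most $\Lambda^i/\sqrt{1+\lambda}$. Tensoring with an identity and symmetrizing do not increase this norm. Since $\sum_{i\ge1}(\rho\Lambda)^i\le\beta$, Young's convolution inequality gives
$$R:=\big(\partial_\lambda+\tfrac12\Delta+m\cdot\nabla\big)F,\qquad|R|\le\frac\beta{\sqrt{1+\lambda}}\,|\nabla F|.\tag{6}$$

**Step 3: a monotone quantity.** In this step, inner products and norms are those of $L^2$ of the law of $\Theta_\lambda$. The logarithmic gradient of its density is $m-\theta/\lambda$. Put
$$S=-\Delta F-(m-\theta/\lambda)\cdot\nabla F .$$
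Integration by parts gives $\langle S,f\rangle=\langle\nabla F,\nabla f\rangle$. In particular, $\mathcal I:=\|\nabla F\|^2=\langle F,S\rangle$.

The conditional mean of $\partial_\lambda\Theta_\lambda$ given $\Theta_\lambda=\theta$ is $w=(m+\theta/\lambda)/2$. Hence
$$\frac{d}{d\lambda}\mathbb Ef(\lambda,\Theta_\lambda)=\mathbb E[(\partial_\lambda+w\cdot\nabla)f].$$
Also $(\partial_\lambda+w\cdot\nabla)F=R+S/2$. Applying the formula to $|F|^2$ and $|\nabla F|^2$, and using (3), we obtain
$$a'=\langle F,S\rangle+2\langle F,R\rangle,$$
$$\mathcal I'=2\langle\nabla F,\nabla(R+S/2)\rangle-2\langle\nabla F,(\nabla w)\nabla F\rangle\ \ge\ \|S\|^2+2\langle S,R\rangle-\Big(\frac1\lambda+\frac1{1+\lambda}\Big)\mathcal I.$$

We now complete the squares:
$$\|S\|^2+2\langle S,R\rangle=\|S+R\|^2-\|R\|^2,\qquad \mathcal I\,a'=\langle F,S+R\rangle^2-\langle F,R\rangle^2\le a\,\|S+R\|^2.$$
Where $a>0$, put $Q=\mathcal I/a$. The last two displays and (6) give
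$$Q'\ge-\Big(\frac1\lambda+\frac{1+\beta^2}{1+\lambda}\Big)Q.$$
Thus $\mathcal M(\lambda)=\lambda(1+\lambda)^{1+\beta^2}Q(\lambda)$ is nondecreasing on every interval where $a>0$. Moreover, (6) gives $|a'/a-Q|\le2\beta\sqrt{Q/(1+\lambda)}$, so
$$\frac Q2-\frac2{1+\lambda}\le\frac{a'}a\le2Q+1.\tag{7}$$

**Step 4: conclusion.** We may assume $a(\lambda_1)>0$. Below $\lambda_1$, as long as $a$ stays positive, we have $Q(\lambda)\le\mathcal M(\lambda_1)/\lambda$. The upper bound in (7) then gives
$$a(\lambda)\ge a(\lambda_1)\,e^{-\lambda_1}(\lambda/\lambda_1)^{2\mathcal M(\lambda_1)}.$$
So $a>0$ on $(0,\lambda_1]$, and (5) forces $\mathcal M(\lambda_1)\ge(k+1)/2$.

The lower bound in (7) keeps $a$ positive on $[\lambda_1,2\lambda_1]$. On this interval, $(1+\lambda)^{\beta^2}\le e$ and $1+\lambda\le2\lambda$, so $Q(\lambda)\ge k/(4e\lambda^2)$. Integrating (7), we obtain
$$a(\lambda_1)\le4\,a(2\lambda_1)\,e^{-k/(16e\lambda_1)}\le\tfrac{16}3\,e^{-k/(44\lambda_1)}.$$
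Substitute this in (4) and use $1/\rho\le3\Lambda\lambda_1$. ∎

The next lemma removes the need for any regularity of the optimal rule.

**Lemma 4.** *Under Assumptions 1–3, let $u$ be a rule with $|u|\le L\sqrt r$. For $\sigma\in(0,1]$, put $\tilde g=g+\sigma\xi$ and $v(\tilde g)=\mathbb E[u(z)\mid\tilde g]$. Then $v_t$ depends only on $\tilde g_{0:t-1}$, and*
$$\mathbb E\,c\big(\mathbb E[v(\tilde g)\mid g],z\big)\le E(u)+4\sigma CL\sqrt{r\log(3/\sigma)}.$$

*Proof.* The decision $u_t$ is a function of $g_{0:t-1}$, and the pairs $(g_s,\tilde g_s)$ are independent across stages. This proves the first claim.

Given $\tilde g$, let $g'$ be a conditionally independent copy of $g$, and let $z'$ be its sample path. Two applications of Jensen's inequality bound the left side by
$$\mathbb E\,c(u(z'),z)\le E(u)+\mathbb E\sup_{|x|\le L\sqrt r}\big[c(x,z)-c(x,z')\big].$$
For fixed $x$, and conditionally on $\tilde g$, the bracket is centered. By (F2) and (F3), it is subgaussian with variance parameter $2\sigma^2C^2L^2$.

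Take a net of the ball with mesh $\sigma L\sqrt r$ and at most $(3/\sigma)^r$ points. The expected maximum over the net is at most $2\sigma CL\sqrt{r\log(3/\sigma)}$. Passing from the net to the ball adds at most $2\sigma CL\sqrt r$. ∎

## Appendix C. Main Theorems

### Proof of Theorem 2

**Parameters.** Put $\delta=\varepsilon/(2D)$, $\Lambda=2+DL$, $k_D=0$ and $\tau_D=\sigma/2$. Going down from $l=D$, define
$$k_{l-1}=k_l+\Big\lceil88\,\tau_l^{-2}\Big(k_l\log\frac{3\Lambda(k_l+1)}{\tau_l^3}+\log\frac6\delta\Big)\Big\rceil,\tag{8}$$
$$\tau_{D-1}=\frac{\delta\,\tau_D}{8\Lambda\sqrt{k_{D-1}}},\qquad\tau_{l-1}=\frac\delta{4k_{l-1}^2}\Big(\frac{\tau_l}{\Lambda\sqrt{k_{l-1}}}\Big)^{k_{l-1}}\quad(2\le l<D).\tag{9}$$
Then $\tau_{l-1}\le\tau_l$ and $k_{l-1}\ge\tau_l^{-2}$. We take $k=k_0$.

The number $k_{D-1}$ is polynomial in $2DL/(\sigma\varepsilon)$, and so is $k_{D-2}$ when $D\ge2$. Put $x_l=\max(k_l,\Lambda/\delta,c_1)$, where $c_1$ is a large absolute constant. For $1\le l\le D-2$, (8) and (9) give $x_{l-1}\le x_l^{O(x_l)}$, and hence $x_{l-1}^3\le\exp(x_l^3)$. This proves the stated bound on $k$.

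**The induction.** Let $B_1,\dots,B_D$ be independent standard Brownian motions, independent of $\gamma$. Write
$$\gamma_l^{\,s}=\gamma_l+B_l(s^2),\qquad y_l^{\,s}=y_l+B_l(s^2),\qquad W_l=(y_{l+1}^{\tau_{l+1}},\dots,y_D^{\tau_D}).$$
For $l=D,\dots,0$ we construct a polynomial $G_l$ in $W_l$, of degree at most $k_l$. Its coefficients will be measurable functions of $(\gamma_1^{2\tau_l},\dots,\gamma_l^{2\tau_l})$, and it will satisfy
$$\|G_l\|\le1+(D-l)\delta,\qquad\big\|\mathbb E[G_l-G(\gamma^\sigma)\mid\gamma]\big\|\le2(D-l)\delta.\tag{10}$$
Start with $G_D=G(\gamma^\sigma)$. Given $G_l$, we construct $G_{l-1}$ in three steps.

*Step 1: condition on the earlier layers.* Put
$$\mathcal S=(\gamma_1^{2\tau_{l-1}},\dots,\gamma_{l-1}^{2\tau_{l-1}}),$$
which is empty if $l=1$. Average $G_l$ over the independent increments $B_i(4\tau_l^2)-B_i(4\tau_{l-1}^2)$, $i<l$. The result $\bar G$ is a polynomial in $W_l$ of degree at most $k_l$, with coefficients measurable in $(\mathcal S,\gamma_l^{2\tau_l})$. The coefficients can be averaged because $W_l$ has a conditional density, so that its conditional $L^2$ norm is a norm on polynomials.

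We have $\|\bar G\|\le\|G_l\|\le2$ and $\mathbb E[\bar G\mid\gamma]=\mathbb E[G_l\mid\gamma]$.

The next two steps are carried out conditionally on $\mathcal S$. All coefficients constructed there are rational functions of conditional moments, so they are measurable in $\mathcal S$. Given $\mathcal S$, the vector
$$\Gamma=\Big(\frac{(\gamma_i)_{i<l}}{2\tau_{l-1}},\ (\gamma_i)_{i\ge l},\ \Big(\frac{B_i(\tau_i^2)}{\tau_i}\Big)_{i\ge l}\Big)$$
is strongly log-concave by (F3). Its first block is absent if $l=1$. The vectors $W_l$, $(\gamma_l^{\tau_l},W_l)$ and $W_{l-1}$ are $\Lambda$-Lipschitz functions of $\Gamma$.

*Step 2: make the dependence on layer $l$ polynomial.* Apply Lemma 3 to $\bar G$, divided by its conditional norm, with
$$X=\gamma_l^{\tau_l}/\sqrt2,\qquad\tilde X=\gamma_l^{2\tau_l}/\sqrt2,\qquad Y=W_l,\qquad\lambda_1=\frac2{3\tau_l^2},\qquad J=k_l.$$
By (F4) we may take $\mu=(k_l+1)/\tau_l$.

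Let $P$ be the conditional orthogonal projection of $\mathbb E[\bar G\mid\mathcal S,\Gamma]$ onto the polynomials in $(\gamma_l^{\tau_l},W_l)$ of degree at most $k_{l-1}$. By (8), its conditional error is at most $\delta/2$ times the conditional norm of $\bar G$. Averaging over $\mathcal S$ gives
$$\big\|\mathbb E[\bar G\mid\mathcal S,\Gamma]-P\big\|\le\delta,\qquad\|P\|\le\|G_l\|\le2.$$

*Step 3: replace the innovation by the observation.* We have
$$W_{l-1}-(\gamma_l^{\tau_l},W_l)=\big(h_l(\gamma_1,\dots,\gamma_{l-1}),0\big).$$
If $l=1$, this difference is constant, and we take $G_0=P$. Otherwise it is a $\nu$-Lipschitz function of $\Gamma$, with $\nu=2\tau_{l-1}L$, and we let $G_{l-1}$ be the polynomial in $W_{l-1}$ given by Lemma 2. Write $k'=k_{l-1}$.

If $l=D$, the difference is conditionally independent of $\gamma_D^{\tau_D}$. Lemma 2(b), (F4) and (9) give
$$\|G_{l-1}-P\|\le2\sum_{j\ge1}\big(\nu\sqrt{k'}/\tau_D\big)^j\le\delta.$$
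If $1<l<D$, Lemma 2(a), (F4) and (9) give
$$\|G_{l-1}-P\|\le4\tau_{l-1}k'^2\big(\Lambda\sqrt{k'}/\tau_l\big)^{k'}\le\delta.$$
In every case, (10) holds for $l-1$.

**End of the proof.** The function $G_0$ is a deterministic polynomial in $W_0$, and $W_0$ is $y$ plus independent Gaussian noise. Hence $p(y)=\mathbb E[G_0\mid\gamma]$ is a polynomial in $y$ of degree at most $k$. By (10), its error is at most $\varepsilon$. Finally, Jensen's inequality and (F4) give
$$\|\nabla^jp(y)\|\le\|\nabla^jG_0(W_0)\|\le2(\sqrt k/\tau_1)^j\le2k^j.\qquad∎$$

### Proof of Corollary 1

Let $f$ be $1$-Lipschitz, and assume without loss of generality that $\mathbb Ef(y)=0$. As a function of $\gamma$, $f(y)$ is $\Lambda$-Lipschitz with $\Lambda=2+DL$. Put $G=\mathbb E[f(y)\mid\gamma+\sigma\xi]$. By (F1) and (F3), $\|G\|\le\Lambda$ and
$$\|f(y)-\mathbb E[G\mid\gamma]\|\le\|f(y)-G\|\le\sigma\Lambda.$$
Apply Theorem 2 to $G/\Lambda$, with both $\sigma$ and the accuracy equal to $\varepsilon/(2\Lambda)$. ∎

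### Proof of Theorem 1

Put $\sigma=(\varepsilon/(32L))^2$. Let $k$ be given by Theorem 2 for this $\sigma$ and accuracy $\varepsilon/(4L)$, enlarged if necessary so that $k\ge10L/\varepsilon$. Set $\kappa=k^3$, which satisfies the stated bound. Fix a rule $u$ with $|u|\le L\sqrt r$.

**A polynomial rule.** Let $v$ be as in Lemma 4. Since $\log(3/\sigma)\le3/\sigma$, the loss in that lemma is at most $\varepsilon C\sqrt r/4$.

Apply Theorem 2 to each scalar coordinate $v_{t,i}(\tilde g_{0:t-1})$, and substitute $y=M^{-1}z_{0:t-1}$. We obtain a nonanticipative polynomial rule $q$, of degree at most $k$, such that
$$\|q(z)-\mathbb E[v\mid g]\|\le\varepsilon\sqrt r/4,\qquad\|\nabla^jq_{t,i}\|\le2(Lk)^j\|v_{t,i}\|.\tag{11}$$
Therefore $E(q)\le E(u)+\varepsilon C\sqrt r/2$.

**A kernel rule.** By (F1), $\mathbb E|z|\le2L\sqrt n$. Then (F2) gives
$$(\mathbb E|z|^{2s})^{1/(2s)}\le4L\sqrt{ns}\qquad(s=1,2,\dots).\tag{12}$$
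Define $f_{t,i}=q_{t,i}\exp(-|z_{0:t-1}|^2/(2b^2))$. By (11) and (12),
$$\mathbb E|f(z)-q(z)|\le\frac{\|q\|\,(\mathbb E|z|^4)^{1/2}}{2b^2}\le\frac{32L^3\sqrt r}\kappa\le\frac{\varepsilon\sqrt r}4.$$
Hence $E(f)\le E(u)+3\varepsilon C\sqrt r/4$.

The Gaussian kernel has the feature map $x\mapsto\big(e^{-|x|^2/(2b^2)}x^{\otimes j}/(b^j\sqrt{j!})\big)_{j\ge0}$. Consequently,
$$\|f_{t,i}\|_{\mathcal H_t}^2\le\sum_{j\le k}\frac{b^{2j}}{j!}\,|\nabla^jq_{t,i}(0)|^2.$$
Expand $\nabla^jq_{t,i}(0)$ by Taylor's formula around the random point $z_{0:t-1}$, and take expectations. Since $4L\sqrt{nk}\le b$, (11), (12) and the Cauchy–Schwarz inequality give
$$|\nabla^jq_{t,i}(0)|\le\sum_{s\le k-j}\|\nabla^{j+s}q_{t,i}\|\,\frac{b^s}{s!}\le2e\,(Lk)^kb^{k-j}\|v_{t,i}\|.$$
Summing over the coordinates,
$$\|f\|^2_{\mathcal H}\le4e^3(Lkb)^{2k}L^2r\le81\,(k^7n)^kL^2r.$$

**The descent.** We use the usual stochastic subgradient estimate. Since $K_t(x,x)=1$ and $|s^i|\le C$, convexity gives
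$$\|u^{i+1}-f\|_{\mathcal H}^2\le\|u^i-f\|_{\mathcal H}^2-2\eta\big[c(u^i(z^i),z^i)-c(f(z^i),z^i)\big]+\eta^2C^2.$$
The path $z^i$ is independent of $u^i$. Taking expectations, summing over $i$, and using convexity again, we get
$$\mathbb E[E(\hat u)]\le E(f)+\frac{\|f\|^2_{\mathcal H}}{2\eta N}+\frac{\eta C^2}2.$$

The last term equals $\varepsilon C\sqrt r/10$. The middle term is no larger, because $k\ge10$ and
$$N\ge(2n)^{k^3}\ge21k^2(k^7n)^k\ge\frac{25\,\|f\|^2_{\mathcal H}}{\varepsilon^2r}.$$
Thus $\mathbb E[E(\hat u)]\le E(u)+\varepsilon C\sqrt r$. The algorithm does not depend on $u$, so we may take the infimum over $u$. ∎

## Appendix D. The Lower Bound

We prove Theorem 3. The state will be a noisy encoding of the signs of the covariates.

**The code.** Choose $d=1000m$ *edges*, each a triple of independent uniform elements of $\{1,\dots,m\}$. For $\chi\in\{\pm1\}^m$, let $\chi^e$ be the product of the three entries indexed by edge $e$.

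A set of edges *isolates* the vertex $i$ if $i$ occurs in it an odd number of times and every other vertex occurs an even number of times. An edge is *heavy* if one of its vertices occurs more than $10^9$ times in total. For an absolute constant $\alpha_0>0$ and all large $m$, the following hold together with positive probability.

1. If $\chi$ and $\chi'$ differ in more than $m/20$ entries, then $\chi^e\ne\chi'^e$ for at least $d/10$ edges.
2. At most $m/10$ vertices are isolated by some set of at most $\alpha_0m$ edges.
3. At most $10^{-4}d$ edges are heavy.

For property 1, each edge distinguishes $\chi$ from $\chi'$ with probability at least $(1-0.9^3)/2=0.1355$. By Hoeffding's inequality, the failure probability is at most $e^{-2.5m}$ for each of the at most $2^m$ patterns of differences.

For property 2, an isolating set has odd size $j$, and its $3j$ entries can be matched in equal pairs with one left over. The expected number of such sets is therefore at most
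$$\binom dj(3j)!!\,m^{-(3j-1)/2}\le\sqrt{3jm}\,\Big(1000\,e\,3^{3/2}\sqrt{j/m}\Big)^j.$$
For small $\alpha_0$, the sum over $j\le\alpha_0m$ is $O(\sqrt m)$, so property 2 fails with probability $o(1)$.

For property 3, Markov's inequality shows that an edge is heavy with probability at most $3\cdot3001/10^9<10^{-5}$. So property 3 fails with probability at most $0.1$.

Fix edges with all three properties.

**The dynamics.** Let $\psi(x)=\max(-1,\min(1,10^4x))$. For $e=(i_1,i_2,i_3)$, define
$$h_e(x)=6\,\psi(x_{i_1})\psi(x_{i_2})\psi(x_{i_3}),$$
except that $h_e=0$ if $e$ is heavy. The absolute row and column sums of the Jacobian of $h$ are bounded by absolute constants, so $h$ is $O(1)$-Lipschitz.

Put $\chi=\operatorname{sign}z_0$. Then $h_e(z_0)=a_e\chi^e$, where $a\in[0,6]^d$ is independent of $\chi$.

For $x\in\mathbb R^d$, let $\hat\chi(x)$ minimize the number of edges with $\hat\chi^e\ne\operatorname{sign}x_e$, with ties broken in a fixed order. Take $x=h(z_0)+g_1+\xi$. The expected fraction of edges on which the true $\chi$ disagrees with $x$ is at most
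$$10^{-4}+3\,\mathbb P(|\xi_1|<10^{-4})+\mathbb P(\sqrt2\,\xi_1>6)<10^{-3}.$$
With probability at least $0.98$, this fraction is below $1/20$. In that case property 1 shows that $\hat\chi(x)$ and $\chi$ differ in at most $m/20$ entries. The average error probability over the vertices is therefore at most $0.07$.

By property 2, some vertex $i$ has error probability less than $0.1$ and is not isolated by any set of at most $\alpha_0m$ edges. Put $f(x)=\mathbb E\,\hat\chi_i(x+\xi)$. Then $|f|\le1$, and $f$ is $1$-Lipschitz because $\nabla f(x)=\mathbb E[\xi\,\hat\chi_i(x+\xi)]$.

With $\circ$ denoting the entrywise product, set
$$f_1^\omega(x)=\omega\circ h(x),\qquad f_2^\omega(x)=3f(\omega\circ x).$$
Assumptions 2 and 3 hold with $D=2$ and an absolute constant $L$. The rule $u_2=f_2^\omega(z_1)$ is optimal and costs $\sqrt{2/\pi}<0.8$. This proves (a).

Moreover, $\mathbb E[\chi_iz_2]\ge2.4$. So every rule $u(z_1)$ satisfies
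$$\mathbb E|u(z_1)-z_2|\ge2.4-\mathbb E[\chi_iu(z_1)].\tag{13}$$

**Functions of the state.** Let $\Phi$ be either a polynomial or the feature map $x\mapsto K(x,\cdot)$. Condition on $a$, and define
$$\Psi(w)=\mathbb E\,\Phi(a\circ w+g_1),\qquad w\in\{\pm1\}^d.$$
Let $\hat\Psi(S)$ be its Fourier–Walsh coefficients. Since $\chi$ is uniform,
$$\mathbb E[\chi_i\Phi(z_1)\mid a]=\sum_{S\text{ isolates }i}\hat\Psi(S)\prod_{e\in S}\omega_e.\tag{14}$$
Every set in this sum has more than $\alpha_0m$ edges.

If $\Phi$ is a polynomial of degree at most $\alpha_0m$, then $\Psi$ has Fourier degree at most $\alpha_0m$, and (14) vanishes. With (13), this proves (b).

Now let $\Phi$ be the feature map, so that $\|\Phi(x)\|_K\le1$. Since $a_e\le6$, the laws $N(a_e,1)$ and $N(-a_e,1)$ share a component of mass $\pi_0=2\,\mathbb P(\xi_1>6)>0$. We can therefore write $\Psi=\mathbb E_A\Psi_A$, where:

- the random set $A$ contains each edge independently with probability $1-\pi_0$;
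- the function $\Psi_A$ depends only on the coordinates in $A$;
- its values have norm at most $1$.

As $\hat\Psi_A(S)=0$ unless $S\subseteq A$, the Cauchy–Schwarz inequality gives
$$\|\hat\Psi(S)\|_K^2\le(1-\pi_0)^{|S|}\,\mathbb E_A\|\hat\Psi_A(S)\|_K^2.$$
Average the squared norm of (14) over uniform $\omega$. Parseval's identity, followed by Jensen's inequality in $a$, gives
$$2^{-d}\sum_\omega\big\|\mathbb E^\omega[\chi_i\Phi(z_1)]\big\|_K^2\le(1-\pi_0)^{\alpha_0m},$$
where $\mathbb E^\omega$ is expectation for the chain indexed by $\omega$.

Some $\omega$ does no worse than the average. A Gaussian kernel is invariant under $(x,x')\mapsto(\omega\circ x,\omega\circ x')$, so for it all the terms are equal, and every $\omega$ qualifies. For such an $\omega$, the reproducing property gives
$$|\mathbb E^\omega[\chi_iu(z_1)]|\le\|u\|_K\,(1-\pi_0)^{\alpha_0m/2}.$$
For a small enough absolute constant $\alpha$ and all large $m$, the right side is at most $0.4$ whenever $\|u\|_K\le e^{\alpha n}$. With (13), this proves (c). ∎
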